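\documentclass[journal]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{On the Joint Range of Two $f$-divergences:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo\"{e}s and Vajda showed that each point in the joint range of two
$f$-divergences is a convex combination of two points attained on a
two-element set. We derive their theorem from one application of Fubini's
theorem and the fact that a connected set of angles is an interval. We also
note that the whole range is attained on three elements.
\end{abstract}

\section{Divergences and their comparison}

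\IEEEPARstart{T}{he} $f$-divergences of Csisz\'{a}r \cite{Csiszar}, Morimoto
\cite{Morimoto}, and Ali and Silvey \cite{Ali} include many of the usual ways
of measuring how far one probability distribution is from another. All
inequalities between two such divergences can be read off from the set of
values that they take simultaneously, which is called their joint range.

Throughout, $f$ and $g$ are real-valued convex functions on $(0,\infty)$ that
vanish at $1$. The limits $f(0)=\lim_{r\to0}f(r)$ and
$f^{\ast}(0)=\lim_{r\to\infty}f(r)/r$ exist in $(-\infty,\infty]$. For
probability measures $P$ and $Q$ on any measurable space, with densities $p$
and $q$ relative to a dominating measure $\mu$, one puts
\begin{equation}
D_{f}(P,Q)=\int_{\{q>0\}}f\left(\frac{p}{q}\right)dQ+f^{\ast}(0)\,P(q=0),
\label{def}
\end{equation}
where $\infty\cdot0=0$. The value does not depend on $\mu$.

\begin{example}
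The functions $|r-1|$, $(\sqrt{r}-1)^{2}$, $r\ln r$ and $(r-1)^{2}$ give, up
to normalization, total variation, Hellinger divergence, information
divergence and $\chi^{2}$-divergence.
\end{example}

Harremo\"{e}s and Vajda \cite{HV} proved that every point of the joint range
of $D_{f}$ and $D_{g}$ lies on a segment between two points attained on a
two-element set. They use the Choquet--Bishop--de Leeuw theorem, a
classification of extreme points, Carath\'{e}odory's theorem, a curve-crossing
argument and an approximation by finite $\sigma$-algebras. A shorter reduction
to four-element sets was published by Guntuboyina, Saha and Schiebinger
\cite[Thm.~4.1]{GSS}, who attribute it to a referee, and the passage from
finite sets to two-element sets is treated by Polyanskiy and Wu
\cite[Ch.~7]{PW}. Together these give the simplest earlier proof that we know.
Besides the two reductions, it needs three facts from convex geometry: a mean
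lies in the convex hull and not just in its closure, Carath\'{e}odory's
theorem, and Fenchel's refinement of that theorem for connected sets
\cite{Fenchel}.

In this paper we go from an arbitrary space to two-element sets in one step,
by an explicit formula. What remains is a question in the plane, where a few
lines about angles replace all three geometric facts. No extreme points,
separating hyperplanes, induction or approximation are used, and singular parts
of $P$ and $Q$ need no separate argument. The entire proof is in
Section~\ref{two}.

The ingredients have a long history, and our contribution is the short route
through them. The change of variable in Lemma~\ref{centered} amounts to
Blackwell's standard measure \cite{Blackwell}; it appears in the same form in
\cite[Sec.~9.2]{Kontorovich}. Birnbaum \cite{Birnbaum} showed that an
experiment with two hypotheses is a mixture of experiments with two outcomes.
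The formula (\ref{fubini}) that we use for this mixture is the one familiar
from Skorokhod embedding, see \cite[Ch.~14]{Kallenberg}. The statement of
Lemma~\ref{chord} is the planar case of a known mean value theorem, usually
deduced from the three facts above \cite{JM,Merkle}, and looking at opposite
rays is a classical idea in proofs of Fenchel's theorem \cite{HR}.

\section{Reduction to two-element sets}\label{two}

We keep the terminology of \cite{HV}.

\begin{definition}
We call $z\in\mathbb{R}^{2}$ \emph{achievable} if
$z=(D_{f}(P,Q),D_{g}(P,Q))$ for some probability measures $P,Q$ on a common
measurable space, and \emph{$d$-achievable} if that space can be taken to have
$d$ elements.
\end{definition}

Put $F(1)=2f^{\ast}(0)$ and
\[
F(u)=(1-u)\,f\left(\frac{1+u}{1-u}\right),\qquad-1\leq u<1.
\]
By the definitions of $f(0)$ and $f^{\ast}(0)$, the function $F$ is continuous
from $[-1,1]$ to $(-\infty,\infty]$, and hence bounded below. It is finite on
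$(-1,1)$. Define $G$ from $g$ in the same way. The set $I$ on which $F$ and
$G$ are both finite is an interval, and $\gamma=(F,G)$ is a continuous map
from $I$ to $\mathbb{R}^{2}$.

\begin{lemma}\label{centered}
The achievable points are the integrals $\int\gamma\,d\nu$, where $\nu$ is a
distribution on $I$ with mean zero and $\gamma$ is $\nu$-integrable. If $\nu$
is supported on at most $d$ points, then $\int\gamma\,d\nu$ is $d$-achievable.
\end{lemma}

\begin{IEEEproof}
Given $P$ and $Q$, take $\mu=(P+Q)/2$. The densities can be written as $p=1+U$
and $q=1-U$ with $|U|\leq1$ and $\int U\,d\mu=0$, and (\ref{def}) reads
\[
D_{f}(P,Q)=\int F(U)\,d\mu,\quad D_{g}(P,Q)=\int G(U)\,d\mu.
\]
If both are finite, then $U\in I$ almost surely and we let $\nu$ be the
distribution of $U$ under $\mu$. Conversely, given $\nu$, take
$dP=(1+u)\,d\nu$ and $dQ=(1-u)\,d\nu$.
\end{IEEEproof}

\begin{lemma}\label{chord}
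If an integrable random vector $Z$ takes its values in a connected set
$C\subseteq\mathbb{R}^{2}$, then $\E[Z]$ is a convex combination of two points
of $C$.
\end{lemma}

\begin{IEEEproof}
Identify $\mathbb{R}^{2}$ with $\mathbb{C}$, translate so that $\E[Z]=0$, and
suppose that the claim fails. Then $0\notin C$, and no two points of $C$ lie
on opposite rays from $0$. In particular $C$ misses a ray, so the argument has
a continuous branch on $C$. Its values form an interval in which no two
numbers differ by $\pi$. After a rotation, and a reflection if needed, this
interval is contained in $[0,\pi)$. Now $\operatorname{Im}Z$ is non-negative
with mean zero, so it vanishes almost surely. Thus $Z$ is almost surely a
positive real number, which contradicts $\E[Z]=0$.
\end{IEEEproof}

\begin{theorem}[Harremo\"{e}s and Vajda]\label{main}
Every achievable point is a convex combination of two $2$-achievable points
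and is $4$-achievable. The set of achievable points is the convex hull of the
set of $2$-achievable points.
\end{theorem}

\begin{IEEEproof}
Write an achievable point as $z=\int\gamma\,d\nu$ according to
Lemma~\ref{centered}. If $\nu$ is concentrated at $0$, then $z$ itself is
$2$-achievable. Otherwise, since $\nu$ has mean zero,
\[
\delta=\int_{t>0}t\,d\nu(t)=-\int_{s\leq0}s\,d\nu(s)>0.
\]
For $(s,t)$ in the rectangle $R=\{(s,t)\in I^{2}\mid s\leq0<t\}$, the weights
$t/(t-s)$ at $s$ and $-s/(t-s)$ at $t$ form a distribution with mean zero.
Hence the point
\[
b(s,t)=\frac{t\,\gamma(s)-s\,\gamma(t)}{t-s}
\]
is $2$-achievable. For any $\nu$-integrable $h$, Fubini's theorem gives
\begin{multline}
\iint_{R}\bigl(t\,h(s)-s\,h(t)\bigr)\,d\nu(s)\,d\nu(t)\\
=\delta\int_{s\leq0}h\,d\nu+\delta\int_{t>0}h\,d\nu
=\delta\int h\,d\nu.\label{fubini}
\end{multline}
With $h=1$ this says that $\delta^{-1}(t-s)\,d\nu(s)\,d\nu(t)$ is the
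distribution of a random point $(S,T)$ of $R$. With $h=\gamma$ it says that
$b(S,T)$ is integrable with mean $z$. The set $b(R)$ is connected because $b$
is continuous, so by Lemma~\ref{chord}
\[
z=(1-\alpha)\,b(s_{0},t_{0})+\alpha\,b(s_{1},t_{1})
\]
for some $\alpha\in[0,1]$ and $(s_{0},t_{0}),(s_{1},t_{1})\in R$.

Finally, a mixture of distributions with mean zero has mean zero. By
Lemma~\ref{centered} the set of achievable points is therefore convex, and the
mixture of the two distributions on $\{s_{0},t_{0}\}$ and $\{s_{1},t_{1}\}$
shows that $z$ is $4$-achievable.
\end{IEEEproof}

\section{Three-element sets}

This section is a supplement and plays no part in the proof above. In
Lemma~\ref{centered} the set $\{q=0\}$ corresponds to the endpoint $u=1$ of the
curve $\gamma$, so no extra element has to be reserved for it. This allows the
number four in \cite{HV} and \cite[Thm.~4.1]{GSS} to be lowered. We use the
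standard deformation argument for curves, as in \cite[Thm.~3]{JM}.

\begin{proposition}\label{three}
Every achievable point is $3$-achievable.
\end{proposition}

\begin{IEEEproof}
Let $z$ be achievable and put $c(u)=(u,\gamma(u)-z)\in\mathbb{R}^{3}$ for
$u\in I$. By Lemma~\ref{centered} it is enough to write $0$ as a combination of
at most three values of $c$ with non-negative coefficients, not all zero. The
proof of Theorem~\ref{main} gives such a relation
$\sum_{i=1}^{4}\lambda_{i}c(u_{i})=0$ with four terms, and we may assume that
every $\lambda_{i}$ is positive.

If $c(u_{1}),c(u_{2}),c(u_{3})$ are linearly dependent, then
$\sum_{i=1}^{3}\beta_{i}c(u_{i})=0$ with some $\beta_{i}>0$. Subtracting
$\min\{\lambda_{i}/\beta_{i}\mid\beta_{i}>0\}$ times this relation removes a
term, keeps all coefficients non-negative and leaves $\lambda_{4}$ unchanged.
If they are independent, then
\begin{equation}
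c(u)+\sum_{i=1}^{3}a_{i}(u)\,c(u_{i})=0\label{basis}
\end{equation}
defines continuous functions $a_{i}$ on $I$. Their minimum is $-1$ at $u_{1}$,
and it is positive at $u_{4}$ because $a_{i}(u_{4})=\lambda_{i}/\lambda_{4}$.
It therefore vanishes at some $u\in I$, and there (\ref{basis}) is the required
relation.
\end{IEEEproof}

\section{Examples}

Two examples show that the statements above are sharp.

\subsection{Total variation and Hellinger divergence}

For $f(r)=|r-1|$ and $g(r)=(\sqrt{r}-1)^{2}$ we have $I=[-1,1]$ and
\[
\gamma(u)=\left(2|u|,\;2-2\sqrt{1-u^{2}}\right).
\]
Let $P=(\frac12,\frac12,0)$ and $Q=(0,\frac12,\frac12)$. Then $\nu$ has masses
$\frac14,\frac12,\frac14$ at $-1,0,1$, so $z=(1,1)$ and $\delta=\frac14$. The
point $(S,T)$ equals $(-1,1)$ or $(0,1)$ with equal probability, which exhibits
$z$ as the midpoint of $b(-1,1)=(2,2)$ and $b(0,1)=(0,0)$.

Here $G\leq F$, with equality only at $-1$, $0$ and $1$. For any pair with
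$D_{f}=D_{g}$, the distribution $\nu$ is thus supported on these three points.
If the pair lives on a two-element set, then $\nu$ has at most two atoms and
mean zero, so it is concentrated at $0$ or uniform on $\{-1,1\}$. Hence $(1,1)$
is not $2$-achievable. Two points are needed in the convex combination of
Theorem~\ref{main}, and three elements are needed in Proposition~\ref{three}.

\subsection{Information divergence and $\chi^{2}$-divergence}

As in \cite{HV}, achievable points have finite coordinates by definition. This
restriction cannot be removed. Let $f(r)=r\ln r$ and $g(r)=(r-1)^{2}$. On a
finite set both divergences are finite if $P\ll Q$, and both are infinite
otherwise. But for $p_{j}=2^{-j}$ and $q_{j}=3\cdot4^{-j}$, $j\geq1$, we get
\begin{align*}
D_{f}(P,Q)&=\sum_{j\geq1}2^{-j}\ln\frac{2^{j}}{3}=\ln\frac{4}{3},\\
D_{g}(P,Q)&=-1+\sum_{j\geq1}\frac{1}{3}=\infty.
\end{align*}
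This pair of values is not a convex combination of finitely many pairs attained
on finite sets.

\end{document}
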